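\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\adj{adj}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\Coh{Coh}
\DeclareMathOperator\coker{coker}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Tight linearizations of matrix polynomials in several variables}
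\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix polynomial $A$ of degree $d$ in one variable has linearizations of size $nd$. The usual linearizations in several variables are larger, and the excess turns every point at infinity into an eigenvalue. We determine exactly when this can be avoided for a generic $A$.

In two variables, we construct a linearization of size $nd$ whenever the leading form of $A$ has $nd$ distinct eigenvalues. For every bivariate $A$ we also give a companion form of size $2nd$ that linearizes $\diag(A,A)$ in all affine charts of the projective plane.

In three or more variables, for $n,d\geq2$ and generic $A$, we prove that there is no $r$ for which the direct sum of $r$ copies of $A$ has a linearization of size $rnd$. For scalar polynomials such an $r$ is known to exist always. Consequently, linearizing the equations of a generic nonlinear, nonscalar polynomial multiparameter eigenvalue problem one at a time can give a nonsingular problem if and only if there are at most two parameters.
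\end{abstract}

\section{Introduction}
Polynomial eigenvalue problems with several parameters are commonly solved by replacing each equation with a linear one. Let $A(x)\in\CC^{n,n}[x_1,\dots,x_m]$ have total degree $d$, and set $N:=nd$. We call a square pencil $L(x)=L_0+x_1L_1+\dots+x_mL_m$ a \emph{linearization of multiplicity $r\geq1$} if
\begin{equation}\label{deflin}
 L(x)=P(x)\diag(I_r\otimes A(x),I)\,Q(x)
\end{equation}
for matrix polynomials $P,Q$ with nonzero constant determinants. The case $r=1$ is the standard notion of linearization. We say that $L$ is \emph{tight} if its size is $rN$.

Write $A_\infty$ for the homogeneous part of $A$ of degree $d$, and $L_\infty:=L-L_0$. If $\det A_\infty\not\equiv0$, then $\det L$ has degree $rN$, so $rN$ is the smallest possible size. For any larger size $\det L_\infty\equiv0$, and the whole hyperplane at infinity consists of eigenvalues of $L$. A multiparameter eigenvalue problem containing such an equation is \emph{singular}, and Atkinson's reduction to commuting matrices \cite{Atk} does not apply to it.

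The following constructions are the closest to our subject.
\begin{description}
\item[One variable] \cite{GLR,Pol,NP} Companion forms are tight. Poloni \cite{Pol} adapts the M\"oller--Stetter method to obtain tight linearizations from multiplication operators on a quotient space of homogeneous vector polynomials. He also points out the lack of a projective version of \eqref{deflin}.
\item[Bivariate matrix polynomials] \cite{MP,HMP} Muhi\v{c} and Plestenjak give linearizations of size $nd(d+1)/2$, which lead to singular problems. Nonsingular reductions are known for quadratic problems in which certain terms are absent.
\item[Plane curves] \cite{Dix,Bea,Ple,Bor} A scalar bivariate polynomial of degree $d$ is the determinant of a $d\times d$ pencil. Applied to $\det A$, this gives a pencil of size $N$ with the correct eigenvalues, but it does not give \eqref{deflin}. For $n=1$, Plestenjak \cite{Ple} constructs a tight linearization when the points at infinity are distinct, and a pencil of size $2d-1$ that is affine in the coefficients appears in \cite{Bor}.
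\item[Matrix factorizations] \cite{BH,HUB} In more variables multiplicities are needed already for $n=1$, as in Dirac's linearization of a quadratic form. They also suffice: by the construction of Backelin and Herzog, every scalar polynomial has a tight linearization of some multiplicity.
\end{description}

One might expect that a large enough multiplicity works for matrices too. We show that it does in two variables, and that it fails from three variables on. To state the result, identify $A$ and $L$ with their homogenizations in $x_0,\dots,x_m$. We call a tight linearization \emph{projective} if a relation \eqref{deflin} holds on the affine chart $\{\ell=1\}$ for every nonzero linear form $\ell$. For $m=r=1$ and regular $A$, these are the strong linearizations.

\begin{theorem}\label{main}
Let $A$ be an $n\times n$ matrix polynomial of degree $d\geq2$ in $m$ variables.
\begin{enumerate}
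\item\label{p1} If $m=2$ and $\det A_\infty$ has exactly $N$ distinct zeros in $\PP^1$, then $A$ has a tight linearization of multiplicity one.
\item\label{p2} If $m=2$, then $A$ has a projective linearization of multiplicity two, whose coefficients are affine functions of those of $A$.
\item\label{p3} Let $m\geq3$ and $n\geq2$, and suppose that the restriction of $\det A_\infty$ to some plane in $\PP^{m-1}$ defines a smooth curve of degree $N$. Then $A$ has no tight linearization of any multiplicity.
\end{enumerate}
The hypotheses on $A_\infty$ hold generically. A generic $n\times n$ matrix polynomial of degree $d\geq2$ has a tight linearization of some multiplicity if and only if $m\leq2$ or $n=1$.
\end{theorem}

For $m=3$, the hypothesis of Part~\ref{p3} is the same as that of Part~\ref{p1}, namely that the spectrum at infinity is smooth. Part~\ref{p3} is the main result, and its difficulty is that $r$ is arbitrary. It rests on a sharp growth inequality for the sections of semistable bundles on plane curves (Lemma~\ref{growth}).

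We also identify what is obstructed. For every $A$, some block \emph{triangular} matrix with diagonal blocks $A$ has a tight linearization (Section~\ref{sec:tri}). In the generic situation of Part~\ref{p3}, however, such a pencil necessarily has defective eigenvalues.

\section{Basics}
Let $S_k$ be the space of forms of degree $k$ in $x_0,\dots,x_m$. A matrix polynomial is \emph{regular} if its determinant is not identically zero. A property is \emph{generic} if it holds outside a proper algebraic subset of the space of coefficients.

The hypotheses on $A_\infty$ in Theorem~\ref{main} are generic by Bertini's theorem. Indeed, a generic matrix of forms is transversal to the rank strata, and the matrices of corank at least two have codimension four. For the same reason, a generic matrix of forms on $\PP^3$ has a smooth determinantal surface.

To a regular $A$ we associate the sheaf $\cF_A$ on $\PP^m$ defined by
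\begin{equation}\label{res}
 0\to\cO(-d)^n\xrightarrow{\;A\;}\cO^n\to\cF_A\to0 .
\end{equation}
For $m\geq2$ we have
\begin{equation}\label{chi}
 H^0(\cF_A(k))=S_k^n/AS_{k-d}^n,\qquad
 \chi(\cF_A(k))=n\binom{k+m}{m}-n\binom{k-d+m}{m},
\end{equation}
with the binomials read as polynomials in $k$. These spaces of sections are the multivariate versions of the quotient spaces in \cite{Pol}. Forming the cokernel commutes with restriction to linear subspaces, and \eqref{deflin} implies $\cF_L\cong\cF_A^{\oplus r}$ on $\{x_0\neq0\}$.

By \eqref{res}, $\cF_A$ is Cohen--Macaulay and is annihilated by $\det A$. Its associated points are the generic points of the components of $\{\det A=0\}$, and its length at each of them is the multiplicity of the corresponding factor of $\det A$. If $\cF_A$ is an $\cO_X$-module for a reduced hypersurface $X$, then it is locally free on the smooth locus of $X$, by the Auslander--Buchsbaum formula.

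Pencils are recognized by the following standard criterion. Its first part is immediate from \eqref{res}. The second is the characterization of \emph{Ulrich sheaves} in \cite[Proposition~2.1]{ESW}; see also \cite{Bea}.

\begin{lemma}\label{ulrich}
If $L$ is a regular pencil and $m\geq2$, then all cohomology groups of $\cF_L(-1)$ vanish. Conversely, let $\cU$ be a coherent sheaf of pure dimension one on $\PP^2$ with $H^0(\cU(-1))=H^1(\cU(-1))=0$. Then evaluation of sections fits in an exact sequence
\[
 0\to\cO(-1)^{\chi(\cU)}\xrightarrow{\;L\;}H^0(\cU)\otimes\cO\to\cU\to0,
\]
where $L$ is a square pencil.
\end{lemma}

\section{A M\"oller--Stetter construction in two variables}\label{sec:ms}
For $m=2$, the spaces in \eqref{chi} do not have the dimensions required by Lemma~\ref{ulrich}. We correct them by allowing poles of different orders at the different eigenvalues at infinity. The idea is reminiscent of Plemelj's treatment of the Riemann--Hilbert problem, and for $n=1$ the conclusion is that of \cite{Ple}.

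Assume the hypothesis of Part~\ref{p1}. Let $p_1,\dots,p_N\in\CC^2$ represent the zeros of $\det A_\infty$. They are simple, so the left kernel of $A_\infty(p_j)$ is spanned by a single vector $y_j^*$. Let $\CC^n_k[x_1,x_2]$ be the space of vectors of binary forms of degree $k$, and define on it the functionals $\phi_j(v):=y_j^*v(p_j)$.

\begin{lemma}\label{groups}
The set $\{1,\dots,N\}$ can be partitioned into sets $G_0,\dots,G_{d-1}$ of cardinality $n$ such that, for each $k<d$, the $\phi_j$ with $j\in G_0\cup\dots\cup G_k$ form a basis of the dual of $\CC^n_k[x_1,x_2]$.
\end{lemma}
\begin{proof}
Let $k<d$ and suppose that $\phi_j(v)=0$ for all $j$. The rows of $\adj A_\infty(p_j)$ are multiples of $y_j^*$, so $(\adj A_\infty)v$ vanishes at $N$ points. Its degree is $N-d+k<N$, hence $v=0$. Thus the $\phi_j$ span the dual space, which has dimension $(k+1)n$.

Take a linear form $\ell$ that vanishes at no $p_j$. Since $\phi_j(\ell v)=\ell(p_j)\phi_j(v)$, functionals that are independent in degree $k-1$ remain independent in degree $k$. We can therefore choose $G_0,G_1,\dots$ in turn by completing bases.
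\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, Part~\ref{p1}]
The line $x_0=0$ meets the curve $\{\det A=0\}$ with multiplicity one at each $p_j$. Near $p_j$ the curve is therefore smooth, $x_0$ vanishes on it to first order, and $\cF_A$ is a line bundle. Its fibre at $p_j$ is $\coker A_\infty(p_j)$. Set
\[
 D:=\sum_{i=0}^{d-1}\sum_{j\in G_i}i\,p_j,\qquad \cU:=\cF_A(D).
\]
We have $\chi(\cF_A(k))=N(k+\frac{3-d}{2})$ and $\deg D=N\frac{d-1}{2}$, so $\chi(\cU(k))=N(k+1)$.

We claim that $H^0(\cU(-1))=0$. Multiplying a nonzero section by $x_0^{d-1}$ gives a nonzero $v\in H^0(\cF_A(d-2))=S_{d-2}^n$. As a section, $v$ vanishes to order at least $d-1-i$ at $p_j$ for $j\in G_i$. Write $v=x_0^{d-2-k}w$, where $w\in S_k^n$ and $w_\infty:=w(0,x_1,x_2)\neq0$. Then the section $w$ vanishes to order at least $k+1-i$ at those points. Hence $\phi_j(w_\infty)=0$ for all $j\in G_0\cup\dots\cup G_k$, contrary to Lemma~\ref{groups}.

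As $\chi(\cU(-1))=0$, also $H^1(\cU(-1))=0$. Lemma~\ref{ulrich} now gives a pencil $L$ of size $N$. We write it in a basis of $H^0(\cU)$ that starts with the standard basis of $H^0(\cF_A)=\CC^n$.

On the affine plane, with coordinate ring $R=\CC[x_1,x_2]$, the sheaf $\cU$ corresponds to $R^n/AR^n$. Our basis is represented by the columns of a matrix polynomial $\m{I_n&V(x)}$. By exactness, the columns of $L$ are a basis of the $R$-module
\[
 \{(u,u')\in R^n\oplus R^{N-n}: u+Vu'\in AR^n\}.
\]
So are the columns of $\left[\begin{smallmatrix}A&-V\\0&I\end{smallmatrix}\right]$. Two bases differ by a matrix $Q$ that is invertible over $R$, and thus
\begin{equation}\label{explicit}
 L=\m{I&-V\\0&I}\m{A&0\\0&I}Q. \qedhere
\end{equation}
\end{proof}

This pencil is obtained from multiplication operators by a three-term version of the duality relation of \cite{Pol}. If $M_i\colon H^0(\cU)\to H^0(\cU(1))$ is multiplication by $x_i$, then the stacked coefficients of $L$ span the kernel of the $2N\times3N$ matrix $\m{M_0&M_1&M_2}$.

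\begin{example}
For $d=2$ there is a direct formula. Let $A=A_\infty(x)+A_1(x)+A_0$ be the decomposition by degree, and suppose that $A_\infty=B_1B_2$ for homogeneous pencils $B_1,B_2$ without common eigenvalues. The generalized Sylvester equation $B_1Y_2+Y_1B_2=A_1$ has a unique solution in constant matrices $Y_1,Y_2$. Block elimination then shows that
\[
 \m{B_1(x)+Y_1&A_0-Y_1Y_2\\-I&B_2(x)+Y_2}
\]
is a tight linearization of $A$.
\end{example}

\begin{example}\label{cubic}
Some hypothesis is needed in Part~\ref{p1}. The scalar polynomial $x_2^2-x_1^3+x_1$ defines a smooth cubic with a single point $p$ at infinity. For a tight linearization $L$ of multiplicity one, $\cF_L(-1)$ would be a line bundle on the cubic that is trivial away from $p$, hence of the form $\cO(jp)$. Its Euler characteristic is zero, so $j=0$. But then it has a nonzero section, contrary to Lemma~\ref{ulrich}.
\end{example}

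\section{A projective companion form}\label{sec:comp}
By Example~\ref{cubic}, a construction valid for all bivariate polynomials needs multiplicity at least two. We now attain this bound. Consider the $(d-1)\times(d+1)$ matrix
\[
 K:=\m{x_0&x_1&x_2\\&\ddots&\ddots&\ddots\\&&x_0&x_1&x_2}.
\]
For $1\leq i<j\leq d+1$, let $\pi_{ij}$ be $(-1)^{i+j+1}$ times the minor obtained by deleting columns $i$ and $j$. Expanding along the first $i-1$ and the last $d+1-j$ columns gives
\[
 \pi_{ij}=(-1)^{i+j+1}x_0^{i-1}x_2^{d+1-j}\tau_{j-i-1},
\]
where $\tau_0=1$, $\tau_1=x_1$ and $\tau_k=x_1\tau_{k-1}-x_0x_2\tau_{k-2}$. Since $\tau_k$ is monic of degree $k$ in $x_1$, the $\pi_{ij}$ are a basis of $S_{d-1}$, even over $\mathbb{Z}$.

Fix an expression of each monomial of degree $d$ as a combination of the $\pi_{ij}$ whose coefficients are integer linear forms. This yields
\[
 A=\sum_{i<j}\pi_{ij}B_{ij},
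\]
where the $n\times n$ homogeneous pencils $B_{ij}$ depend linearly on $A$. Set $B_{ii}:=0$ and $B_{ji}:=-B_{ij}$, let $B$ be the block matrix $(B_{ij})$, and define
\begin{equation}\label{companion}
 L:=\m{B&K^T\otimes I_n\\-K\otimes I_n&0}.
\end{equation}
Its size is $2N$. The block pattern is that of the block Kronecker pencils \cite{DLPV}. The kernel of $K$ is, up to a twist, a Schwarzenberger bundle; rank two bundles with such a presentation are used in \cite{ESW} to obtain formulas for resultants.

\begin{proof}[Proof of Theorem~\ref{main}, Part~\ref{p2}]
Let $R$ be the coordinate ring of a chart $\{\ell=1\}$. The $\pi_{ij}$ generate the unit ideal of $R$, because $\ell^{d-1}$ lies in their span. So $K$ is surjective over $R$. Its kernel is free by Seshadri's theorem \cite{Ses} that finitely generated projective modules over a polynomial ring in two variables over a field are free. Hence there is a matrix $Z$ over $R$ with
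\begin{equation}\label{defZ}
 KZ=\m{0&I_{d-1}},\qquad\det Z=1.
\end{equation}

Let $\Lambda$ consist of the first two columns of $Z$. The last $d-1$ rows of $Z^{-1}$ form $K$, so Jacobi's identity for complementary minors gives $\Lambda_{i1}\Lambda_{j2}-\Lambda_{j1}\Lambda_{i2}=\pi_{ij}$. The $(a,b)$ block of $(\Lambda^T\otimes I)B(\Lambda\otimes I)$ is
\[
 \sum_{i<j}(\Lambda_{ia}\Lambda_{jb}-\Lambda_{ja}\Lambda_{ib})B_{ij},
\]
so this matrix equals $J\otimes A$ with $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Setting $\hat Z:=\diag(Z\otimes I_n,I)$, we obtain
\begin{equation}\label{reduced}
 \hat Z^TL\hat Z=\m{J\otimes A&\ast&0\\ \ast&\ast&I\\0&-I&0}.
\end{equation}
Elementary operations with the two identity blocks remove the blocks $\ast$ and leave $J\otimes A$ unchanged. A signed permutation then gives $\diag(A,A,I)$.
\end{proof}

\begin{example}
For $d=2$, write $A=x_0B_0+x_1B_1+x_2B_2$ with homogeneous pencils $B_i$. Then \eqref{companion} is
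\[
 \m{0&B_2&-B_1&x_0I\\-B_2&0&B_0&x_1I\\B_1&-B_0&0&x_2I\\-x_0I&-x_1I&-x_2I&0}.
\]
\end{example}

\section{Three or more variables}
Part~\ref{p3} is a consequence of the following statement about vector bundles.

\begin{theorem}\label{nobundle}
Let $m=3$ and $n,d\geq2$. Let $X\subset\PP^3$ be the surface $\det A=0$, and suppose that its section $C$ by the plane $x_0=0$ is a smooth curve of degree $N$. Let $\cE$ be a vector bundle of rank $r\geq1$ on $X$ with $\det\cE\cong\cO_X(j)$ for some integer $j$. Then $\cE\otimes\cF_A$ is not isomorphic to $\cF_L$ for any regular pencil $L$.
\end{theorem}

The proof shows that Riemann--Roch forces a certain twist of $\cE$ to have more sections on $X$ than its restriction to $C$ allows. The bound on $C$ is the next lemma, whose proof occupies Section~\ref{sec:growth}. Recall that a vector bundle on a smooth curve is \emph{semistable} if no nonzero subsheaf has a larger ratio of degree to rank.

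\begin{lemma}[Growth lemma]\label{growth}
Let $\cG$ be a semistable vector bundle on a smooth plane curve $C$ of degree $N$, and let $s:=\deg\cG/(N\rk\cG)$. If $1<s<N$, then
\[
 (s+1)\,h^0(\cG(-2))\leq(s-1)\,h^0(\cG(-1)).
\]
\end{lemma}
The inequality does not involve the rank, and it is an equality for $\cG=\cO_C(s)$.

\begin{proof}[Proof of Theorem~\ref{nobundle}]
Write $\cF:=\cF_A$, and suppose that $\cE\otimes\cF\cong\cF_L$. Since $\det A_\infty$ is irreducible, so is $\det A$. Thus $X$ is integral and $\cF$ has rank one on it. The sheaf $\cF_L$ is supported on $X$, so $L_\infty$ is regular. We denote restriction to $C$ by a subscript.

\emph{Step 1: the restriction to $C$.} The sheaf $\cF_C=\cF_{A_\infty}$ is a line bundle on $C$. From \eqref{chi} and $\chi(\cO_C)=N(3-N)/2$ we get $\deg\cF_C=N(N-d)/2$.

By Lemma~\ref{ulrich}, the bundle $\cE_C\otimes\cF_C(-1)=\cF_{L_\infty}(-1)$ has no cohomology. It has $\chi=0$, while all its subsheaves have $\chi\leq0$. Hence it is semistable, with degree $rN(N-3)/2$. It follows that $\cE_C$ is semistable, and
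\begin{equation}\label{degE}
 \deg\cE_C=jN=\frac{rN(d-1)}{2},\qquad
 \chi(\cE_C(k))=rN\Bigl(k+1-\frac{N-d}{2}\Bigr).
\end{equation}

There are nonzero maps $\cO_C\to\cF_C\to\cO_C(N-d)$. The first is given by a constant vector and the second by a row of $\adj A_\infty$. With $q:=N-d-1\geq1$, they induce injections
\[
 \cE_C(-1)\to\cE_C\otimes\cF_C(-1)\to\cE_C(q)
\]
whose cokernels have finite support. Therefore $H^0(\cE_C(k))=0$ for $k<0$, and $H^1(\cE_C(k))=0$ for $k\geq q$. Set $h_k:=h^0(\cE_C(k))$. By \eqref{degE},
\[
 h_q=\frac{rN(N-d)}{2}>0.
\]

\emph{Step 2: an upper bound for $\chi(\cE(q))$.} Consider the exact sequences
\begin{equation}\label{hyper}
 0\to\cE(k-1)\to\cE(k)\to\cE_C(k)\to0.
\end{equation}
For $k\geq q$ the map $H^2(\cE(k-1))\to H^2(\cE(k))$ is injective, so $H^2(\cE(q))=0$ by Serre vanishing. Moreover $H^0(\cE(k))=0$ for $k\ll0$. Hence
\[
 \chi(\cE(q))\leq h^0(\cE(q))\leq h_0+\dots+h_q .
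\]

Put $s_k:=k+\frac{d+1}{2}$. This is the number $s$ of Lemma~\ref{growth} for $\cG=\cE_C(k+1)$, and $1<s_k<N$ for $0\leq k\leq q$. The lemma gives $(s_k+1)h_{k-1}\leq(s_k-1)h_k$. In other words, $h_k/(s_k(s_k+1))$ is nondecreasing for $0\leq k\leq q$. By telescoping,
\[
 3\sum_{k=0}^q s_k(s_k+1)=s_q(s_q+1)(s_q+2)-(s_0-1)s_0(s_0+1).
\]
The subtracted term is positive because $d\geq2$. We conclude that
\begin{equation}\label{upper}
 \chi(\cE(q))<\frac{s_q+2}{3}\,h_q=\frac{rN(N-d)(2N-d+3)}{12}.
\end{equation}

\emph{Step 3: the value of $\chi(\cE(q))$.} In the Grothendieck group of coherent sheaves on $X$, the class $[\cF(-1)]-[\cO_X(-1)]$ has rank zero. It is therefore an integer combination of structure sheaves of points and integral curves. By Riemann--Roch on these curves, the difference
\[
 \chi(\cE\otimes\cF(-1))-\chi(\cE(-1))
\]
depends only on the rank and the determinant of $\cE$. We may compute it with $\cO_X^{r-1}\oplus\cO_X(j)$ in place of $\cE$. Since $\chi(\cE\otimes\cF(-1))=0$ by Lemma~\ref{ulrich}, this gives
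\[
 -\chi(\cE(-1))=(r-1)\delta(-1)+\delta(j-1),\qquad
 \delta(k):=\chi(\cF(k))-\chi(\cO_X(k)).
\]
By \eqref{chi}, the function $\delta$ is affine with slope $N(N-d)/2$, and
\[
 \delta(-1)=n\binom d3-\binom N3=-\frac{N(N-d)(N+d-3)}{6}.
\]
Substituting $j=r(d-1)/2$ from \eqref{degE}, we find
\[
 \chi(\cE(-1))=rN(N-d)\Bigl(\frac{N+d-3}{6}-\frac{d-1}{4}\Bigr)=\frac{rN(N-d)(2N-d-3)}{12}.
\]
Finally, \eqref{degE} and \eqref{hyper} give
\[
 \chi(\cE(q))-\chi(\cE(-1))=\sum_{k=0}^q\chi(\cE_C(k))=\frac{rN(N-d)}{2}.
\]
Thus $\chi(\cE(q))=rN(N-d)(2N-d+3)/12$, which contradicts the strict inequality \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, Part~\ref{p3}]
Suppose that $L$ is a tight linearization of multiplicity $r$. Restricting \eqref{deflin} to the three-dimensional subspace of $\CC^m$ that corresponds to the given plane, we may assume $m=3$. Let $X$ and $C$ be as in Theorem~\ref{nobundle}. The smooth locus $X^\circ$ of $X$ contains $C$.

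The forms $\det L$ and $(\det A)^r$ have the same degree and are proportional for $x_0=1$, so they are proportional. Hence the only associated point of $\cF_L$ is the generic point of $X$. On $\{x_0\neq0\}$ we have an isomorphism $\cF_L\cong\cF_A^{\oplus r}$, so $\det A$ annihilates $\cF_L$ there, and therefore everywhere. Thus $\cF_L$ and $\cF_A$ are $\cO_X$-modules, locally free on $X^\circ$ of ranks $r$ and $1$.

The same isomorphism trivializes the bundle $\cF_L\otimes\cF_A^{-1}$ on $X^\circ\setminus C$. We use it to glue this bundle on $X^\circ$ to the trivial bundle on $X\setminus C$. The result is a vector bundle $\cE$ on $X$ with $\cE\otimes\cF_A\cong\cF_L$. Its determinant is trivial outside the irreducible divisor $C\subset X^\circ$, so $\det\cE\cong\cO_X(jC)=\cO_X(j)$ for some $j$. This contradicts Theorem~\ref{nobundle}.
\end{proof}

From four variables on, the obstruction persists even if the equivalence is required only locally.

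\begin{corollary}\label{local}
Under the hypotheses of Theorem~\ref{main}, Part~\ref{p3}, let $m\geq4$. There is no regular pencil $L$ such that, for some $r\geq1$, the sheaves $\cF_L$ and $\cF_A^{\oplus r}$ are isomorphic near every point of $\PP^m$.
\end{corollary}
\begin{proof}
The singular locus of $Y:=\{\det A=0\}$ misses a plane, so it has codimension at least two in $Y$. Hence $Y$ is normal. As $\cF_A$ is torsion free of rank one on $Y$, its sheaf of endomorphisms is $\cO_Y$. Given such an $L$, the sheaf $\cE:=\mathcal{H}om(\cF_A,\cF_L)$ is therefore a vector bundle on $Y$, and $\cE\otimes\cF_A\cong\cF_L$.

The Picard group of any projective hypersurface of dimension at least three is generated by $\cO(1)$ \cite[Expos\'e~XII, Corollaire~3.7]{SGA}, so $\det\cE\cong\cO_Y(j)$. Restriction to the span of the given plane and the origin contradicts Theorem~\ref{nobundle}.
\end{proof}

\section{Growth of sections on plane curves}\label{sec:growth}
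To prove Lemma~\ref{growth}, we turn the three multiplication operators $H^0(\cG(-2))\to H^0(\cG(-1))$ into a complex on $\PP^2$ and compare it with $\cG$ by means of Bridgeland stability. We first state the facts that we use.

Write $(\rho,c,e)$ for the Chern character of a complex of sheaves on $\PP^2$, so that $\rho$ is the rank and $c$ is the degree. A sheaf has slope $c/\rho$, read as $+\infty$ for torsion sheaves. Let $\mu^+$ and $\mu^-$ denote the largest and smallest slope in its Harder--Narasimhan filtration.

For $\beta\in\mathbb{R}$, let $\Coh^\beta$ consist of the objects of the bounded derived category whose cohomology sheaves satisfy
\[
 \mu^+(\cH^{-1})\leq\beta,\qquad \mu^-(\cH^0)>\beta,\qquad \cH^i=0\ \text{ for } i\neq-1,0.
\]
The zero sheaf satisfies both inequalities, and the first one implies that $\cH^{-1}$ is torsion free. The category $\Coh^\beta$ is the heart of a t-structure, so it is abelian and closed under extensions. For $w>\beta^2/2$, the \emph{tilt slope} of its objects at the point $(\beta,w)$ is
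\[
 \nu:=\frac{e-w\rho}{c-\beta\rho},
\]
with $\nu=+\infty$ if the denominator vanishes. Semistability at $(\beta,w)$ is defined using $\nu$ and subobjects in $\Coh^\beta$. We need the following results only for rational $\beta$.

\begin{description}
\item[(T1)] \cite{Bri,AB} A nonzero object of $\Coh^\beta$ has $c-\beta\rho\geq0$, and $e-w\rho>0$ in case of equality. Harder--Narasimhan filtrations for $\nu$ exist. There is no nonzero map from a semistable object to a semistable object of smaller tilt slope.
\item[(T2)] (Nested wall theorem; see \cite[Lemma~2.9]{Li}.) Suppose that an object is semistable at $(\beta,w)$ with finite tilt slope $\nu$. Let $(\beta',w')$ lie on the line of slope $\nu$ through $(\beta,w)$, with $w'>\beta'^2/2$. Then the object belongs to $\Coh^{\beta'}$ and is semistable at $(\beta',w')$, with the same tilt slope.
\end{description}

A vector bundle $\cG'$ on $C$, regarded as a sheaf on $\PP^2$, has Chern character $(0,N\rk\cG',\deg\cG'-\frac{N^2}{2}\rk\cG')$. At every point its tilt slope is therefore
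\begin{equation}\label{nuG}
 \nu(\cG')=\frac{\deg\cG'}{N\rk\cG'}-\frac N2.
\end{equation}

Step~1 below is a variant of the wall estimate of Feyzbakhsh and Li \cite[Lemma~3.1 and Section~5]{FL}, who use it to bound $h^0(\cG)$. The final deformation along a line also follows their method. The complex in Step~2 allows us to bound the ratio of two consecutive dimensions instead.

\begin{proof}[Proof of Lemma~\ref{growth}]
\emph{Step 1: $\cG$ is semistable at $(s,w)$ for every $w>s^2/2$.} We have $\nu(\cG)=s-N/2$. Let $\cS\subset\cG$ be the term of the Harder--Narasimhan filtration in $\Coh^s$ that collects the factors with $\nu>s-N/2$, and let $\cQ:=\cG/\cS$. It suffices to show that $\cS=0$. The long exact cohomology sequence shows that $\cS$ is a sheaf and that
\[
 0\to\cH^{-1}(\cQ)\to\cS\to\cG
\]
is an exact sequence of sheaves.

Consider a Harder--Narasimhan factor of $\cQ$, with tilt slope $\nu\leq s-N/2$. The line of slope $\nu$ through $(s,w)$ meets the parabola $w=\beta^2/2$ at abscissae $\beta_-<s<\beta_+$ with $\beta_-+\beta_+=2\nu$. Hence $\beta_-<s-N$, and by (T2) the factor lies in $\Coh^{s-N}$. So does $\cQ$, which gives
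\[
 \mu^+(\cH^{-1}(\cQ))\leq s-N.
\]

The equation of $C$ annihilates $\cG$, so multiplication by it maps $\cS(-N)$ into the torsion-free sheaf $\cH^{-1}(\cQ)$. The image is isomorphic to $(\cS/\text{torsion})(-N)$. If it were nonzero, its slope would exceed $s-N$, because $\mu^-(\cS)>s$. Hence $\cS$ is a torsion sheaf, $\cH^{-1}(\cQ)=0$, and $\cS$ is a subsheaf of $\cG$. If $\cS\neq0$, then \eqref{nuG} and the semistability of $\cG$ on $C$ give $\nu(\cS)\leq s-N/2$, contrary to the choice of $\cS$.

\emph{Step 2: the complex of the multiplication operators.} Let $V_0:=H^0(\cG(-2))$ and $V_1:=H^0(\cG(-1))$, of dimensions $a$ and $b$. The Euler sequence
\[
 0\to\Omega(2)\to S_1\otimes\cO(1)\to\cO(2)\to0
\]
and the multiplication $V_0\otimes S_1\to V_1$ define a complex
\[
 \cT:=\bigl[\,V_0\otimes\Omega(2)\xrightarrow{\;\partial\;}V_1\otimes\cO(1)\,\bigr]
\]
in degrees $-1$ and $0$. The composite $V_0\otimes S_1\otimes\cO(1)\to V_1\otimes\cO(1)\to\cG$ factors through $V_0\otimes\cO(2)$, so evaluation of sections gives a morphism $\cT\to\cG$. Since $\Omega(1)$ has no cohomology, the induced map on hypercohomology
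\begin{equation}\label{iso}
 H^0(\cT(-1))\to H^0(\cG(-1))
\end{equation}
is an isomorphism. The Chern character of $\Omega(2)$ is $(2,1,-\frac12)$, whence
\[
 c(\cT)=b-a,\qquad e(\cT)=\frac{a+b}{2}.
\]
The inequality to be proved is thus $e(\cT)\leq\frac s2c(\cT)$.

We claim that every subsheaf $\cN\subset\ker\partial$ has $c(\cN)\leq0$. On a general line $\{\ell=0\}$, the restriction of $\cN(-1)$ is a vector bundle with Euler characteristic $c(\cN)$, and it injects into the restriction of $V_0\otimes\Omega(1)$. By the Euler sequence, the sections of the latter are the tensors $v\otimes\ell$ with $v\in V_0$. The map $\partial$ sends $v\otimes\ell$ to $\ell v\in V_1$, which is nonzero for $v\neq0$. So $\cN(-1)$ has no sections on the line, and the claim follows.

The cokernel of $\partial$ is a quotient of $\cO(1)^b$, so it has $\mu^-\geq1$. Together with the claim, this shows that $\cT\in\Coh^{1/2}$.

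\emph{Step 3: comparison.} Suppose that $e(\cT)>\frac s2c(\cT)$. We work at the point $(\beta,w)=(\frac12,\frac s4)$, which lies above the parabola. There
\[
 (e-w\rho)-\tfrac s2(c-\beta\rho)=e-\tfrac s2c .
\]
By (T1), a nonzero object of $\Coh^{1/2}$ therefore has $\nu>s/2$ if and only if $e>\frac s2c$. Let $\cT_1\subset\cT$ be the first Harder--Narasimhan factor. It is semistable, with tilt slope $\nu_1\geq\nu(\cT)>s/2$.

We show that the composite $\cT_1\to\cT\to\cG$ is nonzero. The sheaf $\cH^{-1}(\cT_1)\subset\ker\partial$ has nonpositive degree, and $\cH^0(\cT_1)$ has nonnegative degree. Hence $c(\cT_1)\geq0$, and so $e(\cT_1)>0$. By Riemann--Roch,
\[
 \chi(\cT_1(-1))=e(\cT_1)+\tfrac12c(\cT_1)>0.
\]
The space $H^2(\cT_1(-1))$ is dual to $\operatorname{Hom}(\cH^0(\cT_1),\cO(-2))$, which is zero because $\mu^-(\cH^0(\cT_1))>1/2$. Thus $H^0(\cT_1(-1))\neq0$. On the other hand,
\[
 H^{-1}\bigl((\cT/\cT_1)(-1)\bigr)=\operatorname{Hom}\bigl(\cO(1),\cH^{-1}(\cT/\cT_1)\bigr)=0,
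\]
because $\mu^+(\cH^{-1}(\cT/\cT_1))\leq1/2$. So $H^0(\cT_1(-1))$ injects into $H^0(\cT(-1))$. By \eqref{iso}, the composite is nonzero.

Next, $\nu_1$ is finite. Otherwise $c-\rho/2$ would vanish on both cohomology sheaves of $\cT_1$. The claim in Step~2 would give $\cH^{-1}(\cT_1)=0$, and $\cT_1$ would be a sheaf with finite support. Such a sheaf has no nonzero map to $\cG$.

The line of slope $\nu_1$ through $(\frac12,\frac s4)$ contains the point $(s,w')$ with
\[
 w'=\tfrac s4+\nu_1\bigl(s-\tfrac12\bigr)>\tfrac{s^2}{2}.
\]
At this point $\cT_1$ is semistable by (T2), and $\cG$ is semistable by Step~1. Since $s<N$, we have $\nu_1>s/2>s-N/2=\nu(\cG)$. The nonzero map $\cT_1\to\cG$ contradicts (T1).
\end{proof}

\section{Triangular linearizations}\label{sec:tri}
We now examine what becomes of the scalar construction when the coefficients are matrices. The commutative case of the next theorem is the generalized Clifford algebra construction of \cite{BH,HUB}.

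\begin{theorem}\label{triangular}
For every $A$ of degree $d\geq2$, in any number of variables, there are an integer $r\geq1$ and a block triangular matrix polynomial $T$ with $r$ diagonal blocks equal to $A$, such that $T$ has a linearization of size $rN$. If the coefficients of $A$ commute, one can take $T=I_r\otimes A$.
\end{theorem}
\begin{proof}
Write $A=\sum_{\alpha=1}^tA_\alpha\ell_{\alpha1}\cdots\ell_{\alpha d}$, where each $\ell_{\alpha i}$ is one of $x_0,\dots,x_m$. Let $z_1,\dots,z_t$ be commuting indeterminates, and let $\omega$ be a primitive $d$th root of unity. On a space with basis $e_0,\dots,e_{d-1}$, define
\[
 We_i:=\omega^ie_i,\qquad
 Y_\alpha e_{i-1}:=\ell_{\alpha i}e_i\quad(1\leq i<d),\qquad
 Y_\alpha e_{d-1}:=z_\alpha\ell_{\alpha d}e_0 .
\]
Then $WY_\alpha=\omega Y_\alpha W$. The matrices $\Gamma_\alpha:=W^{\otimes(\alpha-1)}\otimes Y_\alpha\otimes I_d^{\otimes(t-\alpha)}$ have size $r:=d^t$ and satisfy $\Gamma_\gamma\Gamma_\alpha=\omega\Gamma_\alpha\Gamma_\gamma$ for $\alpha<\gamma$. The binomial theorem for $\omega$-commuting matrices gives
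\begin{equation}\label{clifford}
 \Bigl(\sum_\alpha\Gamma_\alpha\Bigr)^d=\sum_\alpha\Gamma_\alpha^d=\sum_\alpha z_\alpha\ell_{\alpha1}\cdots\ell_{\alpha d}\,I_r .
\end{equation}

Write $\sum_\alpha\Gamma_\alpha=B_0+\sum_\alpha z_\alpha B_\alpha$, and give $e_{i_1}\otimes\dots\otimes e_{i_t}$ the weight $i_1+\dots+i_t$. Then $B_0$ raises the weight by one, and each other $B_\alpha$ lowers it by $d-1$. Define
\[
 B:=B_0\otimes I_n+\sum_{\alpha=1}^tB_\alpha\otimes A_\alpha,\qquad T:=B^d.
\]
A term in the expansion of $B^d$ with $k$ factors $A_\alpha$ changes the weight by $d(1-k)$. The terms with $k\leq1$ involve no products of coefficients, so by \eqref{clifford} they sum to $I_r\otimes A$. The others strictly lower the weight, and they sum to zero if the $A_\alpha$ commute. Ordering the basis by weight makes $T$ block triangular.

Finally, take the $d\times d$ block bidiagonal pencil with $B$ on the diagonal and $-x_0I$ above it. It has size $rN$, and for $x_0=1$ block elimination reduces it to $\diag(B^d,I)$.
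\end{proof}

The case $n=1$ of this theorem, the classical companion form for $m=1$, and Parts~\ref{p2} and~\ref{p3} together prove the last assertion of Theorem~\ref{main}.

A tight linearization of multiplicity $r$ would have a kernel of dimension at least $r$ at each eigenvalue. The triangular substitutes generically fall short of this.

\begin{corollary}
Let $m\geq3$ and $n,d\geq2$, and let $A$ be generic. Let $L$ be a pencil of size $rN$ that linearizes a block triangular matrix polynomial with $r$ diagonal blocks equal to $A$. Then $\dim\ker L(x)<r$ at a general point $x$ of $\{\det A=0\}$.
\end{corollary}
\begin{proof}
The hypersurface is irreducible and the dimension of the kernel is upper semicontinuous. We may therefore restrict to $m=3$, with $X$ and $C$ smooth. As before, $\det L$ is a constant multiple of $(\det A)^r$, so $\cF_L$ has length $r$ at the generic point of $X$, which is its only associated point.

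If the conclusion fails, then $\cF_L$ needs $r$ generators at that point, so it is annihilated by $\det A$. Hence it is a vector bundle on $X$. On $X\setminus C$ it is an iterated extension of copies of $\cF_A$. The determinant of $\cE:=\cF_L\otimes\cF_A^{-1}$ is then trivial outside $C$, contrary to Theorem~\ref{nobundle}.
\end{proof}

\section{Relationship with other problems}
\subsection{Multiparameter eigenvalue problems}
Consider the problem $A^{(i)}(x)v_i=0$, $i=1,\dots,m$, where $A^{(i)}$ has size $n_i$ and degree $d_i\geq2$. Replace each equation by a linearization $L^{(i)}=L^{(i)}_0+\sum_jx_jL^{(i)}_j$. The resulting problem is called \emph{nonsingular} if the operator determinant
\[
 \Delta_0:=\sum_{\sigma}\operatorname{sgn}(\sigma)\,L^{(1)}_{\sigma(1)}\otimes\dots\otimes L^{(m)}_{\sigma(m)}
\]
is invertible, where $\sigma$ runs over the permutations of $1,\dots,m$.

\begin{corollary}
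\begin{enumerate}
\item Let $m=2$, and suppose that $\det A^{(1)}_\infty$ and $\det A^{(2)}_\infty$ have no common zero in $\PP^1$. Then the companion forms \eqref{companion} give a nonsingular problem. If moreover both determinants have simple zeros, the pencils of Section~\ref{sec:ms} give a nonsingular problem in which $\Delta_0$ has size $n_1d_1n_2d_2$, the B\'ezout number.
\item Let $m\geq3$, and suppose that one of the $A^{(i)}$ satisfies the hypotheses of Theorem~\ref{main}, Part~\ref{p3}. Then every choice of linearizations, of any sizes and multiplicities, gives a singular problem.
\end{enumerate}
\end{corollary}
\begin{proof}
For a tight linearization, $\det L_\infty$ is a nonzero multiple of a power of $\det A_\infty$. In the first case $L^{(1)}_\infty$ and $L^{(2)}_\infty$ are thus regular pencils without common eigenvalues. This is the classical condition for $\Delta_0$ to be invertible, as one sees by reducing both pencils to triangular form.

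In the second case one linearization is not tight, so one of the forms $\det L^{(i)}_\infty$ vanishes identically. The other $m-1$ have a common zero $\xi\in\PP^{m-1}$. Choose $u_i\neq0$ with $\sum_j\xi_jL^{(i)}_ju_i=0$ for each $i$. The columns of the array $(L^{(i)}_ju_i)$ are then linearly dependent, so $\Delta_0(u_1\otimes\dots\otimes u_m)=0$.
\end{proof}

For two generic $n\times n$ quadratics, this replaces the singular operator determinants of size $9n^2$ in \cite{MP} with nonsingular ones of size $4n^2$. The second part concerns linearization of the individual equations. It does not cover methods that combine the equations first, such as the resultant method of \cite{GT}.

\subsection{Pfaffian representations}
For $n=1$, the pencil \eqref{companion} is skew-symmetric of size $2d$, and by \eqref{reduced} its Pfaffian is $\pm A$. This is a polynomial identity over $\mathbb{Z}$ in the variables and the coefficients. It therefore gives explicit linear Pfaffian representations of ternary forms of every degree $d\geq2$ over any commutative ring. Oscari \cite{Osc} found such representations for $d\leq25$.

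\section{Eigenvector recovery and backward errors}
Both bivariate constructions display the eigenvectors of $A$ as subvectors. By \eqref{explicit}, the left eigenvectors of the pencil of Section~\ref{sec:ms} at a finite eigenvalue $x$ are $\m{y^*&y^*V(x)}$, where $y^*A(x)=0$.

For the companion form, \eqref{reduced} shows that the first $d+1$ blocks of a right eigenvector make up a nonzero vector $(\Lambda\otimes I)\left[\begin{smallmatrix}v_1\\v_2\end{smallmatrix}\right]$ with $v_1,v_2\in\ker A(x)$. So each of these blocks lies in $\ker A(x)$, and at least one is nonzero. This holds at infinity as well.

The companion form also preserves the normwise backward errors of approximate eigenvalues, up to a factor that depends only on the degree.

\begin{corollary}
For each $d\geq2$ there is a constant $\gamma_d$, independent of $n$, with the following property. If $m=2$ and all coefficients of $A$ have spectral norm at most one, then the pencil \eqref{companion} satisfies
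\[
 \gamma_d^{-1}\sigma_{\min}(A(x))\leq\sigma_{\min}(L(x))\leq\gamma_d\,\sigma_{\min}(A(x))
\]
for every unit vector $x\in\CC^3$.
\end{corollary}
\begin{proof}
The matrix $K(x)$ has full row rank on the unit sphere, so by compactness its singular values are bounded above and away from zero. At each $x$, solve \eqref{defZ} with $Z=\m{\Lambda&K(x)^+}$, where $K(x)^+$ is the pseudoinverse and $\Lambda$ is a scalar multiple of an orthonormal basis of $\ker K(x)$. Then $Z$, $Z^{-1}$ and $B(x)$ are bounded in terms of $d$ alone.

The elimination in \eqref{reduced} gives $L(x)=P\diag(A(x),A(x),I)Q$ with $P^{\pm1}$ and $Q^{\pm1}$ bounded in terms of $d$. The smallest singular value of the middle factor is $\min(\sigma_{\min}(A(x)),1)$. The result follows because $\|A(x)\|\leq\binom{d+2}{2}$.
\end{proof}

We have not estimated the growth of $\gamma_d$, and we claim no such bound for the pencil of Section~\ref{sec:ms}, whose construction relies on the separation of the eigenvalues at infinity.

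\end{document}
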